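# Sharp Generalisation Bounds for a Class of Continuous Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A boolean circuit fed with random bit streams computes a real function, and it becomes a learning system when some of the streams are adjustable. We show that the largest Vapnik-Chervonenkis dimension of a logical combination of $s$ such circuits with $\ell$ parameters is $\ell\log_2(s\ell)+\ell\log_2\log_2(s\ell)+o(\ell)$. This holds whenever $s\le 2^{\ell^{1/3}}$ and there are at least logarithmically many inputs. Up to $O(\ell)$, the value for one circuit is already attained by a single Bit Stream Neuron. We also determine the sample size required by consistent learning, including its leading constant.

## 1 Introduction

Shawe-Taylor and Zhao [20] studied real valued computation by boolean circuits acting on Bernoulli sequences, a model which contains the Bit Stream Neural Networks. For combinations of $s$ circuits with $n$ inputs and $\ell$ parameters they stated the VC dimension bound

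$$1+\ell\,(1+\log(n+\ell)+17\log s) \tag{1}$$

and the sufficient sample size

$$\frac{1}{\epsilon(1-\sqrt\epsilon)}\left[2\ell\ln\frac{4e\sqrt{s(n+\ell)}}{\epsilon}+\ln\frac{2\ell/(\ell-1)}{\delta}\right]. \tag{2}$$

Here and below $\log$ has base 2. Put $L=\log(s\ell)$. General results on polynomially parametrised classes, which rest on Warren's theorem [21], also apply to the model. Goldberg and Jerrum [9] give the bound $2\ell\log(8es\ell)$. The best consequence of this theory known to us, obtained from the growth function estimate in [1, Theorem 8.3], is $\ell(L+\log L+\log(2e)+o(1))$.

Less is known from below. The bounds for smoothly parametrised classes [14] and for rank one tensors [12] are linear in $\ell$. The closest work is that of Gillibert, Lachmann and Müllner [8] on boxes in the torus. Their construction can be rewritten as a parity of $\ell$ coordinate thresholds, and it then shatters about $\frac12\ell\log\ell$ points. Thus even the leading constant was undetermined.

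We prove that the largest possible VC dimension is

$$\ell\left(L+\log L+\frac{\log L}{L\ln 2}+O\!\left(\frac1L\right)\right)$$

whenever $\log s\le\ell^{1/3}$ and $n\ge\log(2\ell L)$. The upper and lower bounds therefore differ by $o(1)$ per parameter. For $s=1$ we obtain the same precision for every $n$. The result both strengthens and corrects (1). The dependence on $n$ disappears and 17 becomes 1, but a term $\ell\log L$ is necessary, so that (1) as printed fails for $s=1$ and large $\ell$.

We then show that one Bit Stream Neuron with $W$ weights can have VC dimension $W\log W+W\log\log W+O(W)$, which is as large as that of any network with $W$ parameters. A sigmoidal neuron has dimension at most $W+1$. Growth of order $W\log W$ for a single unit was found earlier in a different model, the spiking neuron with adjustable delays [15]. Finally we replace (2) by a smaller bound and prove that its leading constant cannot be improved.

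As in [20], output probabilities are treated as exact real numbers. Our lower bounds use outputs very close to $1/2$ and make no claim about short bit streams. For $s\geq2$ the sharp value remains open outside the range of $n$ and $s$ given above.

## 2 Definitions and Basic Results

We write $[k]=\{1,\dots,k\}$, and $\mathbb I[E]$ for the truth value of $E$. For a boolean circuit $C$ with $t$ input nodes and $p\in[0,1]^t$, let $g_C(p)$ be the probability that $C$ outputs 1 on independent bits with means $p_1,\dots,p_t$. Conditioning on one bit shows that $g_C$ is *multi-affine*, that is, a polynomial of degree at most one in each variable.

**Definition 1** *A system of type $(n,\ell,s)$ consists of circuits $C_1,\dots,C_s$, each with $n+\ell$ input nodes, and a function $\Phi:\{0,1\}^s\to\{0,1\}$. Its hypotheses are*

$$h_w(x)=\Phi\big(\mathbb I[g_{C_1}(x,w)>\tfrac12],\dots,\mathbb I[g_{C_s}(x,w)>\tfrac12]\big),\qquad x\in[0,1]^n,$$

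*for $w\in[0,1]^\ell$. Its VC dimension is the largest size of a set of inputs on which the hypotheses give all labellings. We denote by $D(n,\ell,s)$ the largest VC dimension of a system of this type.*

All our upper bounds come from the next proposition. Counting regions by the critical points of a product is an established method [4, 18], and general bounds in terms of separate degrees appear in [3]. Here we need an estimate which does not lose a factor $2^{\Omega(\ell)}$.

**Proposition 2** *Let $p_1,\dots,p_M$ be multi-affine polynomials in $\ell$ variables. The number of vectors $(\mathbb I[p_j(w)>0])_{j\in[M]}$ with $w\in[0,1]^\ell$ is at most*

$$(M+1)(M+2)\cdots(M+\ell)\le\left(M+\frac{\ell+1}2\right)^{\ell}.$$

**Proof**: Choose one point $w$ for each vector. Subtracting a small positive constant from every $p_j$ preserves these vectors and makes all the values at the chosen points nonzero. The points can then be moved into the open cube. Substitute $w_i=y_i/(1+y_i)$ and multiply by $\prod_i(1+y_i)$ to obtain multi-affine polynomials $q_j(y)$. It is enough to count the connected components of

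$$\Omega=\{y\in(0,\infty)^\ell: q_j(y)\ne0\text{ for all }j\}.$$

Define $G:\Omega\to\mathbb R^\ell$ by $G_i(y)=y_i-\sum_j y_i\,\partial_iq_j(y)/q_j(y)$. By Sard's theorem $G$ has a regular value $a\in(0,\infty)^\ell$. The function $\prod_j|q_j(y)|\prod_i y_i^{a_i}e^{-y_i}$ is positive on $\Omega$ and tends to zero at its boundary and at infinity. It therefore has a maximum in each component. Logarithmic differentiation gives $G(y)=a$ there.

With $z_j=1/q_j(y)$, each such maximum solves the square system

$$z_jq_j(y)=1\quad(j\in[M]),\qquad y_i-\sum_jz_jy_i\,\partial_iq_j(y)=a_i\quad(i\in[\ell]).$$

The Jacobian of the first $M$ equations with respect to $z$ is the invertible matrix $\operatorname{diag}(q_j)$, and its Schur complement is the Jacobian of $G$. These solutions are thus nonsingular, and so isolated over $\mathbb C$.

The multihomogeneous Bézout theorem [16] states the following. If the unknowns of a square system form groups of sizes $k_i$, and equation $j$ has degree at most $d_{ji}$ in group $i$, then the number of isolated solutions is at most the coefficient of $\prod_i\zeta_i^{k_i}$ in $\prod_j\sum_i d_{ji}\zeta_i$. We take $z$ as one group and each $y_i$ as a group of its own. All degrees are at most one. The bound is the coefficient of $\zeta_0^M\zeta_1\cdots\zeta_\ell$ in $(\zeta_0+\dots+\zeta_\ell)^{M+\ell}$, which is $(M+\ell)!/M!$. The last inequality is that of the arithmetic and geometric means. ∎

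The polynomial $g_C$ takes only the values 0 and 1 at the vertices of the cube. A few constant streams remove this restriction. The choice of constants is due to Qian, Riedel, Zhou and Bruck [17].

**Proposition 3** *Let $r\ge1$ and $Q=2^{2^r}-1$. For each $x\in\{0,1\}^n$ let $P_x$ be a multi-affine polynomial in $k$ variables whose values on $\{0,1\}^k$ are integers in $[-Q,Q]$. Then there are a circuit $C$ and a vector $c\in(0,1)^{r+1}$ with*

$$g_C(x,w,c)=\frac12+\frac{P_x(w)}{2Q}\qquad\text{for all }x\in\{0,1\}^n,\ w\in[0,1]^k.$$

**Proof**: Put $c_i=2^{2^i}/(1+2^{2^i})$ for $0\le i<r$, and $c_r=1/2$. Since $\prod_{i<r}(1+2^{2^i})=Q$, the outcomes of these $r+1$ bits have the probabilities $2^j/(2Q)$ for $0\le j<2^r$, each occurring twice. So for every integer $0\le a\le2Q$ there is a set $E_a$ of outcomes with probability $a/(2Q)$. Let $C$ output 1 on the bits $(x,\alpha,\beta)$ exactly when $\beta\in E_{Q+P_x(\alpha)}$. The two sides of the identity are multi-affine in $w$ and agree on $\{0,1\}^k$, so they are equal. ∎

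The last basic result turns a large set of labellings into all of them. It is the squaring argument used for covering codes [5]. For a random vector $Y\in\mathbb F_2^m$ and $U\subseteq[m]$ write $\hat Y(U)=\mathbb E\,(-1)^{\sum_{j\in U}Y_j}$.

**Proposition 4** *Suppose that $\sum_U\hat Y(U)^2\le K$, and let $q=\lceil\log(Km)\rceil$. There are $b_1,\dots,b_q\in\mathbb F_2^m$ such that every element of $\mathbb F_2^m$ is the sum of an element of the support of $Y$ and some of the $b_i$.*

**Proof**: Parseval's identity gives $\sum_y\Pr[Y=y]^2\le K2^{-m}$. By Cauchy-Schwarz the support has density at least $1/K$. If a set $A$ misses a fraction $\beta$ of $\mathbb F_2^m$, then $A\cup(A+b)$ misses a fraction $\beta^2$ on average over $b$. Choosing $q$ vectors in succession leaves a fraction at most $(1-1/K)^{2^q}\le e^{-m}<2^{-m}$ uncovered, and hence nothing. ∎

## 3 Bit Stream Neural Networks

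We recall the AND version of the neuron from [20].

**Definition 5** *A Bit Stream Neuron with $k$ inputs has weights $w_i\in[-1,1]$ and a distribution on the integers in $[-k,k]$. Given input bits $X_i$, it draws independent bits $B_i$ with means $|w_i|$ and an independent threshold $\theta$ from that distribution. It forms $S=\sum_i\operatorname{sgn}(w_i)X_iB_i$ and outputs $\mathbb I[S\ge\theta]$.*

In a layered network each neuron reads bits from the preceding layer. The network input $x$ is supplied as independent bits with means $x_i$. It is classified as 1 when the output bit has mean greater than $1/2$.

Theorem 4 of [20] represents a network with $T$ layers by a threshold circuit of depth $2T$. Almost half of these levels can be saved. As in that theorem, negations are not counted in the depth.

**Proposition 6** *Fix the signs of the weights in a network with $T$ layers. Its output probability is $g_C$ for a threshold circuit $C$ of polynomial size and depth $T+1$. Besides the network inputs, $C$ uses one stream for each weight and $2k$ streams for the threshold of each neuron with $k$ inputs.*

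**Proof**: Following [20], write $\theta=-k+\sum_{t=1}^{2k}\beta_1\beta_2\cdots\beta_t$, where the $\beta_t$ are independent bits with means $\Pr[\theta\ge t-k\mid\theta\ge t-k-1]$. The mean is arbitrary if the condition has probability zero. Level one computes these products, together with the bits $X_iB_i$ on the edges leaving the network inputs.

Since $S-\theta\le2k$, an edge with weight bit $B$ leaving a neuron carries

$$B\cdot\mathbb I[S\ge\theta]=\mathbb I[S-\theta-(2k+1)(1-B)\ge0].$$

This is a single threshold gate, with repeated and negated wires. It reads $B$, the products defining $\theta$, and the bits on the edges entering the neuron. The edges leaving layer $i$ are therefore computed at level $i+1$, and the output at level $T+1$. ∎

Let $N_W$ be the single neuron with $W$ inputs and adjustable weights in $[0,1]$ whose threshold is uniform on the odd integers in $[1,W]$. Its output increases with every input and every weight. Nevertheless it can be made to compute parities on a suitable set of inputs.

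**Proposition 7** *Let $(a_{ij})$ be a real $d\times m$ matrix of rank $\rho$. For $\omega\in\mathbb R^d$ define $Y(\omega)\in\mathbb F_2^m$ by*

$$Y_j(\omega)=|\{i:a_{ij}>\omega_i\}|\bmod 2. \tag{3}$$

*If $Y$ maps onto $\mathbb F_2^m$ and $W\ge d+\rho+3$, then $N_W$ has VC dimension at least $m$.*

**Proof**: Setting one weight to zero if necessary, we may assume that $W$ is odd and $W-d\ge\rho+2$. The number of odd integers in $[1,S]$ is $S/2+(1-(-1)^S)/4$. With $\xi_i=2w_ix_i-1$ we have $\mathbb ES=\sum_i(1+\xi_i)/2$ and $\mathbb E(-1)^S=-\prod_i\xi_i$. The output probability is therefore

$$\frac12+\frac{\sum_i\xi_i+\prod_i\xi_i}{2(W+1)}. \tag{4}$$

We shall use the last $W-d$ lines to make the sum vanish at all $m$ inputs simultaneously.

For $d<i\le W$ choose nonzero numbers $\kappa_i\in[-1/8,1/8]$ with sum zero. Choose also vectors $b_i\in\mathbb R^m$ with sum zero which span the row space of the matrix, scaled so that $|b_{ij}|<|\kappa_i|$. Put $y_i=(1+\kappa_i)\mathbf 1+b_i$, where $\mathbf 1$ is the all ones vector. Then $\sum_iy_i=(W-d)\mathbf 1$, so the span of the $y_i$ contains $\mathbf 1$ and every row of the matrix.

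Fix a finite set of vectors $\omega$ on which $Y$ is onto. Increasing their coordinates slightly, we may assume that $\omega_i\ne a_{ij}$ always. For small $\eta>0$ define the $j$th input and the weights by

$$x_{ij}=\tfrac34(1-\eta a_{ij}),\quad w_i=\frac{2}{3(1-\eta\omega_i)}\qquad(i\le d),$$

$$x_{ij}=\tfrac34y_{ij},\quad w_i=\tfrac23(1+t_i)\qquad(i>d).$$

The inputs do not depend on $\omega$. For $i\le d$ the value of $\xi_i$ at the $j$th input is $\xi_{ij}=\eta(\omega_i-a_{ij})/(1-\eta\omega_i)$. The vector $(\sum_{i\le d}\xi_{ij})_j$ thus has size $O(\eta)$ and lies in the span of the $y_i$. On the other hand $(\sum_{i>d}\xi_{ij})_j=\sum_it_iy_i$. So we can choose $t_i=O(\eta)$ such that $\sum_{i\le W}\xi_{ij}=0$ for every $j$.

For small enough $\eta$ all inputs and weights lie in $[0,1]$, and for $i>d$ the number $\xi_{ij}=\kappa_i+b_{ij}+t_iy_{ij}$ has the sign of $\kappa_i$. By (4), the $j$th output minus $1/2$ has the sign of $(-1)^{Y_j(\omega)}\prod_i\kappa_i$. All labellings therefore occur. ∎

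## 4 VC Dimension and Sample Sizes

From now on $\ell\ge4$, so that $L=\log(s\ell)\ge2$. Let $u$ be the unique solution $u\ge4$ of $u=L+\log u$, and put $v=v(\ell,s)=\ell u$. Then $L+2\le u\le2L$, and $v$ is the largest zero of

$$\psi(y)=y-\ell\log(sy).$$

Proposition 2 allows about $(sm)^\ell$ labellings of $m$ points, and this equals $2^m$ at $m=v$. To reach $v$, each parameter must pass through about $sm$ states, and different choices of states must rarely give the same labelling. We achieve this by letting each parameter reverse the $sm$ comparisons in a random order.

Put $M=sm$. For a bijection $\pi:[m]\times[s]\to[M]$ and $t\in\{0,\dots,M\}$, let $y(\pi,t)\in\mathbb F_2^m$ have $j$th coordinate $|\{\sigma:\pi(j,\sigma)\le t\}|\bmod2$.

**Proposition 8** *Suppose that $d\log M\ge m+20d^2/m$. There are bijections $\pi_1,\dots,\pi_d$ such that the vector $Y=\sum_{i=1}^dy(\pi_i,t_i)$, with the $t_i$ independent and uniform on $\{0,\dots,M\}$, satisfies $\sum_U\hat Y(U)^2\le m+1$.*

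**Proof**: Choose the bijections independently and uniformly. Fix $U$ with $|U|=k\ge1$, and put $\kappa=sk$ and $N=M+1$. The $\kappa$ positions $\pi(U\times[s])$ cut $\{0,\dots,M\}$ into runs of lengths $G_0,\dots,G_\kappa$, on which $(-1)^{\sum_{j\in U}y_j(\pi,t)}$ is alternately $1$ and $-1$. Hence

$$\mathbb E\,\hat Y(U)^2=\mu_k^d,\qquad\mu_k=N^{-2}\,\mathbb E\Big(\sum_i(-1)^iG_i\Big)^2.$$

The lengths form a uniformly random composition of $N$ into $\kappa+1$ positive parts. For $i\ne i'$, the sum of $G_iG_{i'}$ over all compositions is the coefficient of $z^N$ in $z^{\kappa+1}(1-z)^{-\kappa-3}$. Thus

$$\mathbb E\,G_iG_{i'}=\binom{N+1}{\kappa+2}\Big/\binom{N-1}{\kappa}=\frac{N(N+1)}{(\kappa+1)(\kappa+2)}.$$

The square of the alternating sum equals $N^2-4\sum G_iG_{i'}$, where the sum is over even $i$ and odd $i'$. There are at least $\kappa(\kappa+2)/4$ such pairs, and so

$$\mu_k\le1-\frac{\kappa(N+1)}{(\kappa+1)N}=\frac{s(m-k)+1}{(M+1)(sk+1)}. \tag{5}$$

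We claim that $\binom mk\mu_k^d\le1$. Put $p=k/m$. There are three ranges.

1. If $p\ge1/2$, then $\mu_k\le1/M$ and $\binom mk\le2^m\le M^d$.

2. If $1/64\le p<1/2$, put $\tau=1-2p$. By convexity $\ln\frac{1+\tau}{1-\tau}\le5\tau$ on $[0,31/32]$, so (5) gives $\mu_k\le\frac{1-p}{pM}\le e^{5\tau}/M$. Hoeffding's inequality gives $\binom mk\le2^me^{-m\tau^2/2}$. Therefore
$$\binom mk\mu_k^d\le2^mM^{-d}e^{5\tau d-m\tau^2/2}\le2^mM^{-d}e^{25d^2/(2m)}\le1,$$
because $25/2<20\ln2$.

3. If $p<1/64$, put $b=\log(1/p)>6$. Then $\log M\le\log(sk+1)+b\le(1+b)\log(sk+1)$. Since $\mu_k\le1/(sk+1)$, we get $\mu_k^d\le2^{-m/(1+b)}$. Also
$$\log\binom mk\le k\log(em/k)\le m2^{-b}(b+2)\le m/(1+b),$$
because $(b+1)(b+2)\le2^b$ for $b\ge6$.

The empty set contributes 1. So the expectation of $\sum_U\hat Y(U)^2$ is at most $m+1$, and some choice of bijections does as well. ∎

This leads to our main theorem.

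**Theorem 9** *There is an absolute constant $c_0$ such that, for all $n,s\ge1$ and $\ell\ge4$,*

$$\min\left\{2^n,\ v-c_0\left(\frac\ell L+L\log v\right)\right\}\ \le\ D(n,\ell,s)\ \le\ v+\frac{\ell}{sL}.$$

*The lower bound holds even when the inputs are restricted to $\{0,1\}^n$.*

**Proof**: The labels of $m$ inputs are determined by $sm$ comparisons of multi-affine polynomials in $w$. If the inputs are shattered, Proposition 2 gives $2^m\le(sm+(\ell+1)/2)^\ell$. Suppose that $m>v$. As $\psi'\ge1-1/(u\ln2)$ on $[v,\infty)$,

$$(m-v)\left(1-\frac1{u\ln2}\right)\le\psi(m)\le\ell\log\left(1+\frac{\ell+1}{2sm}\right)\le\frac{\ell+1}{2su\ln2}.$$

Since $u\ln2-1\ge L\ln2$, it follows that $m-v\le(\ell+1)/(2sL\ln2)\le\ell/(sL)$. This is the upper bound.

For the lower bound put

$$\lambda=\lceil\log v\rceil,\qquad d=\ell-3\lambda-3,\qquad\Delta=2(\ell-d)u+54\ell/u,\qquad m=\lfloor v-\Delta\rfloor.$$

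Choose $c_0$ so that $4(\Delta+1)\le c_0(\ell/L+L\log v)$ always holds. There is nothing to prove unless $\Delta+1\le v/4$, in which case $m\ge3v/4$ and $d\ge7\ell/8$. On $[3v/4,v]$ we have $\psi'\ge1-1/(3\ln2)>1/2$, so $-\psi(m)\ge\Delta/2$. With $M=sm$ we have $\log M\le u$, and hence

$$d\log M-m\ge\Delta/2-(\ell-d)u=27\ell/u\ge20d^2/m.$$

Take the bijections $\pi_i$ of Proposition 8. Proposition 4 with $K=m+1$ then supplies vectors $b_1,\dots,b_q$, where $q\le2\lambda+1$. Regarding their coordinates as the integers 0 and 1, define for $j\in[m]$ and $\sigma\in[s]$

$$P_{j\sigma}(w,w')=-\prod_{i=1}^d\big(2\pi_i(j,\sigma)-1-2Mw_i\big)\prod_{i=1}^q\big(1-2\,\mathbb I[\sigma=1]\,b_{ij}w'_i\big).$$

Let $w_i=t_i/M$ with $t_i\in\{0,\dots,M\}$, and let $w'\in\{0,1\}^q$. No factor vanishes, and $P_{j\sigma}>0$ exactly when an odd number of factors are negative. So $\sum_\sigma\mathbb I[P_{j\sigma}>0]\bmod2$ is the $j$th coordinate of

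$$\sum_{i=1}^dy(\pi_i,t_i)+\sum_{i=1}^qw_i'b_i.$$

This vector ranges over all of $\mathbb F_2^m$.

The $P_{j\sigma}$ are multi-affine, and their values at the vertices are integers of absolute value at most $(2M)^d\le2^{\ell+v}<2^{2v}$. Assign distinct boolean inputs to $\min\{2^n,m\}$ of the indices $j$, and use the zero polynomial for any remaining inputs. For each $\sigma$ apply Proposition 3 with $r=\lambda+1$. The constants $c$ depend only on $r$, so the $s$ circuits can share them, and we supply them through parameter streams. The number of parameters used is $d+q+r+1\le\ell$. With $\Phi$ equal to parity, the chosen inputs are shattered. ∎

**Corollary 10** *If $\log s\le\ell^{1/3}$ and $n\ge\log(2\ell L)$, then*

$$D(n,\ell,s)=\ell\left(L+\log L+\frac{\log L}{L\ln2}+O\!\left(\frac1L\right)\right).$$

*For one circuit and every $n$, we have $D(n,\ell,1)=\min\{2^n,\ v(\ell,1)+O(\ell/\log\ell)\}$.*

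**Proof**: The assumptions give $2^n\ge v$ and $L\log v=O(\ell/L)$, so $D=v+O(\ell/L)$. The expansion follows from $u=L+\log L+\log(1+(\log u)/L)$ and $\log u=\log L+O(1)$.

For $s=1$, the functions $g_C(\cdot,w)-1/2$ lie in the space of multi-affine polynomials in $x$, which has dimension $2^n$. The positivity sets of a vector space of functions have VC dimension equal to the dimension of that space [1]. Thus $D(n,\ell,1)\le2^n$, and Theorem 9 gives the rest. ∎

For $s=1$ and $n=\ell$, expression (1) equals $\ell\log\ell+2\ell+1$. By Corollary 10 this is less than $D(\ell,\ell,1)$ for large $\ell$. There is no conflict with the theorem of Karpinski and Macintyre [11] that lies behind (1). Its published form contains twice the logarithm of the number of components, whereas the version quoted in [20] contains it once.

The circuits of Theorem 9 may be very large. If we accept an error of $O(\ell)$, then for $s=1$ one neuron is enough.

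**Theorem 11** *A layered Bit Stream Neural Network with $\ell$ adjustable streams has VC dimension at most $\ell\log\ell+\ell\log\log\ell+O(\ell)$, even when its adjustable weights may change sign. The single neuron $N_W$ has VC dimension*

$$W\log W+W\log\log W+O(W).$$

**Proof**: There are at most $2^\ell$ choices of signs. If $m>\ell$ points are shattered, Propositions 2 and 6 give $2^m\le(2m+\ell+1)^\ell\le(3m)^\ell$, so $m\le v(\ell,3)$. This proves both upper bounds.

For the lower bound we construct a matrix of small rank for Proposition 7. Let $m$ be large and $h=\lceil\log m\rceil$. Let $d$ be the least multiple of $h$ with $d\log(m/144)\ge m$. Divide $d$ rows into groups of $h$. For each group and each of the $m$ columns, choose $(y,z)$ independently and uniformly in $[-2,2]\times[0,1]$, and let the $h$ entries be $y+iz/h$ for $i\in[h]$. The matrix has rank at most $2d/h$. Let $Y=Y(\omega)$ be given by (3), with $\omega$ uniform in $[0,1]^d$.

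Fix $\omega,\omega'\in[0,1]^d$ and let $I_i$ be the interval between $\omega_i$ and $\omega_i'$. Put $\gamma=1/(16h^2)$ and $\delta_i=\min\{|I_i|,\gamma\}$. Almost surely, $Y_j(\omega)+Y_j(\omega')$ is the parity of the number of $i$ with $a_{ij}\in I_i$.

Consider one column and one group, with its rows numbered $1,\dots,h$. Let $O_z\subseteq[-1,1]$ be the set of points lying in an odd number of the intervals $I_i-iz/h$. The group contributes an odd number exactly when $y\in O_z$. Its expected sign is therefore $1-\frac12\mathbb E|O_z|$, which is nonnegative.

Call $i$ *isolated* if the left endpoint of $I_i-iz/h$ is at distance more than $2\gamma$ from both endpoints of each other shifted interval. Each of the $2(h-1)$ differences concerned is affine in $z$, with slope at least $1/h$ in absolute value. So $i$ fails to be isolated with probability at most $2(h-1)\cdot4\gamma h<1/2$. If $i$ is isolated, the parity changes at its left endpoint, and one of the two adjacent open intervals of length $\delta_i$ lies in $O_z$. These intervals are disjoint for different isolated $i$. Hence $\mathbb E|O_z|\ge\frac12\sum_i\delta_i$, and the expected sign is at most $\exp(-\frac14\sum_i\delta_i)$.

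We multiply over the groups and over the columns in a set $U$ of size $k$, and then average over independent uniform $\omega,\omega'$. The density of $|I_i|$ is at most 2, so for $k\ge\sqrt m$ and large $m$,

$$\mathbb E\,\hat Y(U)^2\le\big(\mathbb E\,e^{-k\delta_1/4}\big)^d\le\big(8/k+e^{-k\gamma/4}\big)^d\le(9/k)^d.$$

For $k\ge m/16$ this is at most $2^{-m}$. For $\sqrt m\le k<m/16$ it is at most $(81/m)^{d/2}\le2^{-m/2}$, while $\binom mk\le(16e)^{m/16}\le2^{m/2}$. There are at most $(m+1)^{\sqrt m}$ smaller sets. Some matrix therefore has

$$\sum_U\hat Y(U)^2\le m+(m+1)^{\sqrt m}.$$

Append the $q=O(\sqrt m\log m)$ vectors of Proposition 4 to this matrix as rows of zeros and ones. In (3), such a row adds itself to $Y$ when its coordinate of $\omega$ is $1/2$, and adds nothing when that coordinate is 2. The new map $Y$ is thus onto. The number of rows plus the rank plus 3 is at most

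$$d(1+2/h)+2q+3\le\frac m{\log m-10}$$

for large $m$, since $\log144+2<10$. Finally take $m=\lfloor W(\log W+\log\log W-10)\rfloor$. For large $W$ we have $m\ge W\log W$, so the right hand side is at most $W$, and Proposition 7 applies. ∎

The best possible learner for a class of VC dimension $V$ needs $\Theta((V+\ln(1/\delta))/\epsilon)$ examples for small $\epsilon$ and $\delta$ [7, 10]. Corollary 10 and Theorem 11 thus determine that quantity up to a constant factor. The bound (2) concerns the stronger guarantee that *every* consistent hypothesis is accurate, and for this we can find the constant too. The upper bound combines Proposition 2 with the double sample of unequal parts used in [13, 19].

**Proposition 12** *Let $0<\epsilon,\delta<1$ and let $r\ge8$ be an integer. Consider any system of type $(n,\ell,s)$, any target function, and $m$ inputs drawn independently from any distribution, where*

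$$m\ge\frac{2r+1}{2r-1}\cdot\frac1\epsilon\left[\ell\ln\frac{r^2s\ell}{\epsilon}+\ln\frac4\delta\right].$$

*With probability at least $1-\delta$, every hypothesis consistent with the sample has error less than $\epsilon$.*

**Proof**: Draw $rm$ further inputs. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So if some consistent hypothesis has error at least $\epsilon$, then with probability at least $1/2$ it errs on at least $t=\lfloor\epsilon rm\rfloor$ of the new inputs.

Now condition on the $(r+1)m$ inputs and order them at random. Since $m\ge\ell$, Proposition 2 allows at most $(s(r+2)m)^\ell$ labellings. A labelling with at least $t$ errors has them all in the last $rm$ places with probability at most $(1+1/r)^{-t}$. As $\ln(1+1/r)\ge2/(2r+1)$, the failure probability is at most

$$4\,(s(r+2)m)^\ell\exp\left(-\frac{2r\epsilon m}{2r+1}\right).$$

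Apply $y\le e^{y-1}$ with $y=\epsilon m/((2r+1)\ell)$, and use $(r+2)(2r+1)\le er^2$. The last expression is then at most $4(r^2s\ell/\epsilon)^\ell\exp(-\frac{2r-1}{2r+1}\epsilon m)\le\delta$. ∎

The choice $r=\lceil8/\sqrt\epsilon\rceil$ always gives a smaller value than (2). Indeed $(2r+1)/(2r-1)<1/(1-\sqrt\epsilon)$, $r^2\le81/\epsilon$ and $(16e^2/81)^\ell>2$.

Let $m^*(\ell,s,\epsilon,\delta)$ be the least sample size from which the conclusion of Proposition 12 holds for all $n$, all systems of type $(n,\ell,s)$, all distributions, and all targets which are hypotheses of the system.

**Theorem 13** *As $\ell\to\infty$ and $\epsilon\to0$, at any relative rate and uniformly in $s\ge1$ and $0<\delta\le1/2$,*

$$m^*(\ell,s,\epsilon,\delta)=(1+o(1))\,\frac{\ell\ln(s\ell/\epsilon)+\ln(1/\delta)}{\epsilon}.$$

**Proof**: The upper bound is Proposition 12 with $r=\lceil\ln\ell\rceil$. For the lower bound we use coupon collecting, as is usual for consistent learners (see [2]). This needs equality tests on the parameters, which we must express by multi-affine polynomials while wasting only $o(\ell)$ parameters.

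Put $k=\lceil\ln\ell\rceil$, $B=\lfloor\ell/(k+1)\rfloor$, $K=kB$ and $R=\lfloor sB/(\epsilon+2\epsilon^2)\rfloor$. In variables $t_0,\dots,t_k$ define, for $c\in[k]$ and $a\in[R]$,

$$z_c=\sum_{i=1}^kt_i-2t_c,\qquad Q_{c,a}(t)=2\Big((z_c-a)^2-\sum_{i=1}^kt_i^2+t_0\Big)-1.$$

The coefficients of $z_c$ are $\pm1$, so the squares cancel and $Q_{c,a}$ is multi-affine with integer coefficients. For $k\ge3$ the forms $z_c$ are linearly independent. We can thus give them any values in $\{0,\dots,R\}$ and set $t_0=\sum_{i\geq1} t_i^2$. Then $Q_{c,a}$ is negative if $z_c=a$ and positive otherwise.

Take $B$ such blocks of variables $t^1,\dots,t^B$. An input encodes in binary a pair $(c,a)\in[k]\times[R]^{s\times B}$, and the distribution is uniform on these pairs. To the $\sigma$th circuit assign the polynomial $-\prod_{\beta=1}^BQ_{c,a_{\sigma\beta}}(t^\beta)$. Substituting $t=Z(2w-1)$ in every coordinate, for a large integer $Z$, brings the finitely many settings described above into the unit cube. Proposition 3 then provides the circuits, with the constant streams supplied on extra input lines. Let $\Phi$ be parity.

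For every $z\in\{0,\dots,R\}^{B\times k}$ the resulting system contains the hypothesis

$$h_z(c,a)=|\{(\sigma,\beta):a_{\sigma\beta}=z_{\beta c}\}|\bmod2.$$

The target is $h_0$, which is zero on all these inputs. Put $\alpha=sB/R$, so that $\alpha\ge\epsilon+2\epsilon^2$ and $\alpha\sim\epsilon$. If all entries of $z$ are nonzero, the error of $h_z$ is at least the probability of exactly one match. That probability is $\alpha(1-1/R)^{sB-1}\ge\alpha(1-\alpha)$, which is eventually at least $\epsilon$.

Put $A=\ln(8K)$ and draw

$$m=\left\lfloor\frac{R-1}{(1+1/k)sB}\left(K\ln\frac RA+\ln\frac1{2\delta}\right)\right\rfloor$$

examples. We have $K\sim\ell$, $(R-1)/(sB)\sim1/\epsilon$ and $\ln(R/A)=\ln(s\ell/\epsilon)-O(\ln\ln\ell)$. Hence $m$ has the asymptotic value in the theorem.

By Chebyshev's inequality, with probability at least $1-k^4/m\ge3/4$ every value of $c$ occurs at most $(1+1/k)m/k$ times. Condition on any such sequence of values of $c$. For each of the $K$ pairs $(\beta,c)$, the examples with that value of $c$ contain at most $T=(1+1/k)sm/k$ entries $a_{\sigma\beta}$. All these entries are independent and uniform on $[R]$.

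When balls are thrown independently into bins, the probability that all bins are occupied is at most the product of the individual probabilities [6]. So, for a given pair $(\beta,c)$, some element of $[R]$ is missed with probability at least $1-\exp(-R(1-1/R)^T)$. With $y=(2\delta)^{1/K}\le1$, the choice of $m$ gives

$$R(1-1/R)^T\ge Re^{-T/(R-1)}\ge Ay,$$

and concavity gives $1-e^{-Ay}\ge y(1-e^{-A})$. The pairs are conditionally independent. Altogether, every pair has a missed element with probability at least

$$\tfrac34\,y^K\left(1-\frac1{8K}\right)^K\ge\tfrac34\cdot2\delta\cdot\tfrac78>\delta.$$

Taking the missed elements as the $z_{\beta c}$ gives a consistent hypothesis with error at least $\epsilon$. Hence $m^*>m$. ∎

## 5 Numerical Results

The lower bounds above are asymptotic, but the upper bounds are explicit and give a gain at moderate sizes. The network used for the Monk's problems in [20] has 17 inputs, 10 hidden units and one output. With its signs and threshold distributions fixed, it is a system with $\ell=180$ and $s=1$.

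For its VC dimension, the bound of [9] gives 4296 and the growth function estimate of [1] gives 2469. Theorem 9 gives 1993. The sufficient sample sizes for $\delta=0.01$, rounded to the nearest hundred, are as follows.

| $\epsilon$ | Bound (2), $n=17$ | Proposition 12, $r=8$ |
|---|---|---|
| 0.1 | 38,700 | 23,800 |
| 0.05 | 74,500 | 50,500 |
| 0.01 | 385,900 | 285,400 |

These figures are evaluations of worst case formulae, not the results of simulations.
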